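# Tropical Bisectors of Many Classes and Unreachable Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grindstaff et al. bounded the number of linear pieces of the tropical bisector separating two classes of a tropical convolutional neural network (CNN). The last layer of their networks has as many features as classes. We ask whether such a layer has an input at which all classes tie, as a generic linear layer does. For $n$ features, $n$ classes and Gaussian weights, we prove that the expected number of these inputs is $(\rho+o(1))^n$, where $\rho\approx0.963$ measures the asymmetry of the Gumbel distribution. Thus a random tropical simplex has no circumcenter with high probability, although some generic ones have exponentially many. With $0.997n$ classes, any prescribed output is still unreachable with high probability. In contrast, $cn$ classes do tie for an absolute constant $c>0$.

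## 1. Introduction

A neural network classifier ends in a layer that converts $n$ features into a probability vector on $K$ classes. An adversarial attack perturbs the input in order to move this vector. The attack of Carlini and Wagner [4], for instance, tries to change its largest coordinate. Whatever the size of the perturbation, an attacker can only produce vectors in the image of the last layer.

Pasque et al. [13] proposed a last layer that applies the softmin function to the tropical distances from the feature vector to $K$ sites. Grindstaff, Lindberg, Schkoda, Sorea and Yoshida [9] bounded the number of linear pieces of the set where two classes tie, and sampled this number for Gaussian weights. In their networks $K=n$. A generic linear layer of this shape reaches every positive probability vector, which suggests the following question.

*Can a tropical layer reach a prescribed output? In particular, how many classes can tie at one input?*

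The inputs at which all classes tie form the tropical bisector of the $K$ sites. For $K=n$ they are called *circumcenters*. The closest earlier work is by Criado, Joswig and Santos [6]. They proved that a generic bisector is empty or has dimension $n-K$, and they characterized nonemptiness for three sites. They also found four sites with two circumcenters and four sites with none. Non-uniqueness for other convex distance functions goes back to Icking et al. [10], and Jal and Jochemko [11] counted the cells of two-site bisectors for other polyhedral norms. We know of no earlier result on the existence of bisectors of many random sites.

For independent standard Gaussian weights we prove the following.

- If $K=n$, the expected number of circumcenters is $(\rho+o(1))^n$, with an explicit constant $\rho\approx0.963$ (Theorem 4.6).
- If $K\ge0.997n$, any prescribed output is reachable with exponentially small probability (Theorem 4.6).
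- If $K\le cn$, all classes tie somewhere with probability tending to one (Theorem 5.3).

So the number of classes that can tie is linear in $n$, but it falls short of the dimension count by a constant factor. We also show that the largest number of circumcenters of a generic tropical simplex lies between $2^{n-o(n)}$ and $4^n$ (Theorem 3.5). The probabilistic results are asymptotic and concern exact outputs. We make no claim about trained weights.

## 2. Background

### 2.1. Tropical layers

Write $n=d+1\ge2$. The *tropical metric* on $\mathbb R^n/\mathbb R\mathbf 1$ is
$$d_{\rm tr}(x,y)=\max_k(x_k-y_k)-\min_k(x_k-y_k).$$
Let $K\ge2$. We regard the sites $a_1,\dots,a_K$ as the rows of a $K\times n$ matrix $(a_{sk})$. The tropical layer sends $x$ to the probability vector proportional to $(e^{-d_{\rm tr}(x,a_s)})_{s\in[K]}$. Vectors in its image are called *reachable*.

**Definition 2.1.** For $\delta\in\mathbb R^K$ with $\delta_1=0$, let
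$$\mathrm{bis}_\delta=\{x\in\mathbb R^n/\mathbb R\mathbf 1:\ d_{\rm tr}(x,a_s)=d_{\rm tr}(x,a_1)+\delta_s\text{ for all }s\}.$$
The *bisector* of the sites is $\mathrm{bis}=\mathrm{bis}_0$.

A positive probability vector $\pi$ is reachable exactly when $\mathrm{bis}_\delta\ne\emptyset$ for $\delta_s=\log(\pi_1/\pi_s)$.

### 2.2. Gaussian extremes

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\bar\Phi=1-\Phi$ and $\beta=\sqrt{2\log n}$. The *hazard rate* $\phi(t)/\bar\Phi(t)$ is increasing, and it lies in $[t,t+1]$ for $t\ge0$.

**Definition 2.2.** Let $g(t)=e^{-t-e^{-t}}$ be the Gumbel density. We set
$$\rho=4\max_t\,(g*g)(t)=\max_{\gamma>0}\ 4\gamma^2\int_{\mathbb R}e^{-2\gamma\cosh\tau}\,d\tau .\tag{1}$$

Since $\int g^2=1/4$, the number $\rho$ is the largest correlation between $g$ and a mirror image of $g$. As $g$ is not symmetric, the Cauchy–Schwarz inequality gives $\rho<1$. The Appendix shows that $0.962<\rho<0.966$.

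## 3. Combinatorics of bisectors of many sites

We attach a variable to every row and column, as is usual in tropical convexity [7]. Let $\Pi$ be the polyhedron of all $(x,u,r)\in\mathbb R^n\times\mathbb R^K\times\mathbb R$ with $u_1=0$ and
$$u_s\le x_k-a_{sk}\le v_s\quad\text{for all }s,k,\qquad\text{where }v_s:=u_s+r+\delta_s.\tag{2}$$
There are $n+K$ free variables. The entry $(s,k)$ is *low* if the left inequality is tight and *high* if the right one is.

Given a point of $\mathrm{bis}_\delta$, choose its representative $x$ with $\min(x-a_1)=0$, and put $u_s=\min(x-a_s)$ and $r=d_{\rm tr}(x,a_1)$. This identifies $\mathrm{bis}_\delta$ with the set of points of $\Pi$ at which every row has both a low and a high entry. Let $V$ be the number of vertices of $\Pi$ in this set.

**Definition 3.1.** A *pattern* $G$ is a set of $n+K$ distinct entries, each marked low or high, such that every row contains both marks and the corresponding equations in (2) have a nonsingular coefficient matrix. We write $\det G$ for its determinant and call the unique solution the *solution of $G$*.

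For fixed $\delta$, *generic* means that $(a_{sk})$ avoids a suitable finite union of hyperplanes.

**Lemma 3.2.** *We have $\mathrm{bis}_\delta\neq\emptyset$ if and only if $V\ge1$. For generic sites, the tight entries at each of the $V$ vertices form a pattern. Moreover, for generic sites $V=|\mathrm{bis}_\delta|$ if $K=n$, and $V=0$ if $K>n$.*

*Proof.* The set $\mathrm{bis}_\delta$ is a union of faces of $\Pi$, and $\Pi$ contains no line. This gives the first claim.

If an entry is both low and high at a point of $\mathrm{bis}_\delta$, then $x=a_s$ in $\mathbb R^n/\mathbb R\mathbf 1$. Hence $d_{\rm tr}(a_s,a_t)=\delta_t-\delta_s$ for $t\neq s$, which fails generically. A linear dependence among the equations of distinct tight entries forces a nontrivial affine relation among the $a_{sk}$, so it also fails generically. Thus the tight equations are independent, and there are at least $2K$ and at most $n+K$ of them. The remaining claims follow. ∎

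Part (a) below adapts the graph criterion in [6, Proposition 3.11].

**Lemma 3.3.** *Let $K\le n$ and let $G$ be a pattern.*

*(a) The entries of $G$ can be assigned bijectively to the $n+K$ rows and columns so that each row or column contains the entry it receives. We say that it* owns *this entry.*

*(b) We have $1\le|\det G|\le2n$.*

*(c) If all $|a_{sk}|\le n$ and the solution of $G$ lies in $\Pi$, then its coordinates have absolute value at most $R:=20n^3$.*

*Proof.* View $G$ as a bipartite graph on the rows and columns. If a component missed row $1$, adding a constant to its variables would preserve all equations. So $G$ is connected. It has as many edges as nodes, and therefore exactly one cycle. Orient this cycle cyclically, orient the other edges away from it, and give each edge to its head. This proves (a).

Without the column of $r$, the coefficient matrix is part of the incidence matrix of a directed graph, so it is totally unimodular. Expanding along the column of $r$ bounds every minor by $2n$, which gives (b). In (c) we have $|\delta_s|\le d_{\rm tr}(a_s,a_1)\le4n$. The right-hand sides are then at most $5n$ in absolute value, and Cramer's rule applies. ∎

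**Example 3.4.** Let $K=n$. Each row of a pattern has one high column $i$ and one low column $j$, which we record as an arc $(i,j)$. Split the columns into nonempty sets $I$ and $J$. Take a spanning tree of the complete bipartite graph on $I$ and $J$, directed from $I$ to $J$, and add one arc from $J$ to $I$.

Every bijection between these $n$ arcs and the rows gives a pattern. Indeed, in the homogeneous system the tree forces $x_i-x_j=r$ for all $i\in I$ and $j\in J$. The last arc then forces $r=0$, and $u_1=0$ makes all variables vanish.

**Theorem 3.5.** *The largest number $N_d$ of circumcenters of $d+1$ generic sites in $\mathbb R^{d+1}/\mathbb R\mathbf 1$ satisfies*
$$\binom{d-1}{\lfloor (d-1)/2\rfloor}\le N_d\le\binom{2d}{d}.$$

*Proof.* The function $\max_s d_{\rm tr}(x,a_s)$ is a tropical Laurent polynomial whose exponents are the roots $e_i-e_j$. By Lemma 3.2, the $d+1$ roots attaining the maximum at a circumcenter are affinely independent. So distinct circumcenters are dual to distinct maximal cells of a lattice subdivision of $\operatorname{conv}\{e_i-e_j\}$. This polytope has normalized volume $\binom{2d}{d}$ [2], which gives the upper bound.

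For the lower bound we factor a tropical polynomial in many ways. Let $p+q=d-1$ and label the columns $0,\dots,p$ and $0',\dots,q'$. For large $M$, take the site $a_*=M(e_0-e_{0'})$ and the sites
$$a_{si}=s^2/2-is,\qquad a_{sj'}=js\qquad(s=0,\dots,d-1).$$
Split $\{\frac12,\frac32,\dots,d-\frac32\}$ into sets $P$ and $Q$ of sizes $p$ and $q$. Let $M-x_i$ be the sum of the $i$ smallest elements of $P$, and let $x_{j'}$ be the sum of the $j$ smallest elements of $Q$. Then
$$d_{\rm tr}(x,a_s)=M-\frac{s^2}2+\sum_{\theta\in P}(s-\theta)^++\sum_{\theta\in Q}(s-\theta)^+=M.$$
The vector $x-a_*$ has its minimum $0$ in column $0$ and its maximum $M$ in column $0'$. Hence $x$ is a circumcenter.

The only high column of row $s$ is $i=|P\cap(0,s)|$, and its only low column is $(s-i)'$. These arcs form a spanning tree, and $a_*$ adds a reversed arc. By Example 3.4 the tight equations are nonsingular, so $x$ persists under small perturbations of the sites. The $\binom{d-1}{p}$ choices of $P$ give distinct points. ∎

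## 4. Unreachable outputs of random layers

From now on the $a_{sk}$ are independent standard Gaussian variables. Until Theorem 4.6 we assume $K\le n$. For $v_s>u_s$, the probability that the entry $(s,k)$ satisfies (2) is
$$\chi_{sk}=1-\bar\Phi(v_s-x_k)-\bar\Phi(x_k-u_s).$$
Given a pattern $G$, let $f_{sk}$ be $\phi(v_s-x_k)$ for high entries, $\phi(x_k-u_s)$ for low entries, and $\chi_{sk}$ otherwise.

The solution of $G$ is an invertible affine function of the entries in $G$, and the other entries are independent of it. A change of variables gives the Kac–Rice formula
$$\mathbb P(\text{the solution of }G\text{ lies in }\Pi\cap\Omega)=|\det G|\int_\Omega\prod_{s,k}f_{sk}\;dx\,du\,dr\tag{3}$$
for every Borel set $\Omega\subseteq\{u_1=0,\ v_s>u_s\text{ for all }s\}$. By Lemma 3.2, summing over $G$ with the largest such $\Omega$ gives $\mathbb EV$.

### 4.1. Three inequalities

The first inequality is the source of $\rho$. The monotonicity in its proof is a case of Efron's theorem [8], which we check directly.

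**Lemma 4.1.** *Let $A,B:\mathbb R\to(0,\infty)$ be continuously differentiable with $0\le-A'\le\kappa A$ and $0\le B'\le\kappa B$. Then*
$$\int_{\mathbb R}|A'|\,B'\,e^{-A-B}\,du\le\frac{\kappa\rho}4.$$

*Proof.* Consider
$$\frac{g(s+y)g(t-y)}{g(s)g(t)}=\exp\big(e^{-s}(1-e^{-y})+e^{-t}(1-e^{y})\big).$$
Let $N_-$ and $N_+$ be its integrals over $y<0$ and $y>0$. Then $N_-$ increases in $s$ and decreases in $t$, and $N_+$ does the opposite. Therefore
$$\Gamma(s,t):=\frac{N_-}{N_-+N_+}=\frac{\int_{-\infty}^s g(y)g(s+t-y)\,dy}{(g*g)(s+t)}$$
satisfies $\partial_s\Gamma\ge0\ge\partial_t\Gamma$. The second expression gives
$$\partial_s\Gamma-\partial_t\Gamma=\frac{g(s)g(t)}{(g*g)(s+t)}\ge\frac4\rho\,g(s)g(t).$$
Now put $s=-\log A$ and $t=-\log B$, so that $s',-t'\in[0,\kappa]$. The integrand equals
$$g(s)g(t)\,s'|t'|\le\frac{\kappa\rho}4(\partial_s\Gamma-\partial_t\Gamma)\min(s',|t'|)\le\frac{\kappa\rho}4\,\frac{d}{du}\Gamma(s,t).$$
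Since $0\le\Gamma\le1$, the claim follows. ∎

Next we estimate one row, dropping its index. Fix $x\in\mathbb R^n$ and the difference $v-u>0$, and regard the following as functions of $u$:
$$\lambda_+=\sum_k\phi(v-x_k),\qquad\mu_+=\sum_k\phi(v-x_k)\prod_{l\ne k}\chi_l,$$
$$\lambda_-=\sum_k\phi(x_k-u),\qquad\mu_-=\sum_k\phi(x_k-u)\prod_{l\ne k}\chi_l.$$
Put $c_{00}=0$, $c_{10}=c_{01}=\rho/4$, and $c_{pq}=2$ for $p+q\ge2$. The use of the hazard rate below is familiar from anti-concentration bounds for Gaussian maxima [5].

**Lemma 4.2.** *Let $\varepsilon>0$. For large $n$, uniformly in $x$, $v-u$, $p$ and $q$,*
$$\frac1{p!\,q!}\int_{\mathbb R}\lambda_+^p\lambda_-^q\,\big(\mathbf 1_{q>0}\,\mu_++\mathbf 1_{p>0}\,\mu_-\big)\,du\le c_{pq}\big((1+\varepsilon)\beta\big)^{p+q}.$$

*Proof.* Let $A=\sum_k\bar\Phi(v-x_k)$ and $B=\sum_k\bar\Phi(x_k-u)$, so that $\lambda_+=-A'$ and $\lambda_-=B'$. Put $\kappa=\beta+1$. Treating $t\le\beta$ and $t>\beta$ separately gives $\phi(t)\le\kappa\bar\Phi(t)+1/n$. Hence $\tilde A=A+1/\kappa$ and $\tilde B=B+1/\kappa$ satisfy the hypotheses of Lemma 4.1.

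We have $\prod_{l\ne k}\chi_l\le e^{-A-B}e^{1-\chi_k}$ and $e^{1-\chi_k}\le\min\{e,\,1+2(1-\chi_k)\}$. Since $\phi\le1/2$, it follows that
$$\mu_\pm\le e^{-A-B}\min\{e\lambda_\pm,\ \lambda_\pm+A+B\}.$$
For $(p,q)=(1,0)$, the second bound and Lemma 4.1 give
$$\int\lambda_+\mu_-\,du\le e^{2/\kappa}\frac{\kappa\rho}4+\int(A+1)e^{-A}|A'|\,du\le e^{2/\kappa}\frac{\kappa\rho}4+2.$$
The case $(0,1)$ is symmetric.

For any $q\ge1$ we have $\tilde B^qe^{-\tilde B}/q!\le1/e$, so the first bound gives
$$\frac1{p!\,q!}\int\lambda_+^p\lambda_-^q\mu_+\,du\le e^{2/\kappa}\kappa^{p+q}\int\frac{\tilde A^pe^{-\tilde A}}{p!}|\tilde A'|\,du\le e^{2/\kappa}\kappa^{p+q}.$$
The term with $\mu_-$ is bounded in the same way. ∎

The third inequality lets us integrate over $x$. For a set $I$ of $m$ columns and $\beta_0>0$, put
$$\Theta_I(x)=m!\prod_{k\in I}\frac{e^{\beta_0x_k}}{\sum_{l\in I}e^{\beta_0x_l}},\qquad\Theta_\emptyset=1.$$

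**Lemma 4.3.** *Suppose $v_s-x_k\ge\beta_0$ for all $k\in I$ and all $s$ in some set of rows. Let $p_s\geq 0$ be integers with sum $m$. Summing over partitions of $I$ into sets $P_s$ of sizes $p_s$, we have*
$$\sum_{(P_s)}\prod_s\prod_{k\in P_s}\phi(v_s-x_k)\le\Theta_I(x)\prod_s\frac1{p_s!}\Big(\sum_{k\in I}\phi(v_s-x_k)\Big)^{p_s}.$$
*Moreover, $\int_{[-R,R]^I}\Theta_I\le2Rm\beta_0^{1-m}$ for $m\ge1$.*

*Proof.* Number $I$ so that $x_1\le\dots\le x_m$. By hypothesis, $\psi_s(k)=e^{-\beta_0x_k}\phi(v_s-x_k)$ is nondecreasing in $k$. Let $s_1,\dots,s_m$ list each $s$ exactly $p_s$ times, and let $\sigma$ be a uniform permutation of $[m]$. The left side equals
$$\frac{m!}{\prod_sp_s!}\ \prod_ke^{\beta_0x_k}\cdot\mathbb E\prod_i\psi_{s_i}(\sigma(i)).$$

The last expectation is at most the product of the expectations. This is the negative association of random permutations [12]. Indeed, given $\sigma(1)=k$, the conditional expectation of the other factors is nonincreasing in $k$. Chebyshev's sum inequality therefore splits off the first factor, and we repeat. The same inequality gives
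$$\frac1m\sum_k\psi_s(k)\le\frac{\sum_k\phi(v_s-x_k)}{\sum_ke^{\beta_0x_k}},$$
which proves the first claim.

For the second, fix $x_m$. The ratios $\alpha_k=e^{\beta_0x_k}/\sum_le^{\beta_0x_l}$ with $k<m$ map the other variables bijectively onto an open simplex of volume $1/(m-1)!$. The Jacobian is $\beta_0^{m-1}\prod_{k\le m}\alpha_k$. Integrating over $x_m$ contributes $2R$. ∎

### 4.2. An upper bound on the number of vertices

**Lemma 4.4.** *Fix $0<z\le1/100$. Uniformly in $K\le n$ and $\delta$,*
$$\mathbb EV\le e^{o(n)}(1+z)^n(2/z)^{n-K}(\rho+13z)^K.$$

*Proof.* Fix $0<\varepsilon<1/2$. Put $\beta_0=(1-\varepsilon)\beta$ and $h=\lceil n/\log^2n\rceil$, so that $n^{O(h)}=e^{o(n)}$.

*Step 1: restricting the domain.* Call the matrix *good* if all $|a_{sk}|\le n$ and every $h\times h$ submatrix has an entry above $\beta_0$ and an entry below $-\beta_0$. For large $n$, this fails with probability at most
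$$2n^2e^{-n^2/2}+2\cdot4^n\exp(-h^2\bar\Phi(\beta_0))\le\exp(-n^{1+\varepsilon}).$$
There are at most $(2n^2)^{2n}$ patterns, so matrices that are not good contribute negligibly.

Given $(x,u,r)$, let $H$ index the $h$ largest and the $h$ smallest coordinates of $x$, and let $L=[n]\setminus H$. Call row $s$ *wide* if $v_s-x_k\ge\beta_0$ and $x_k-u_s\ge\beta_0$ for all $k\in L$.

At a point of $\Pi$, a row violating the first condition has $a_{sl}\ge x_l-v_s>-\beta_0$ in all $h$ top columns. A row violating the second has $a_{sl}<\beta_0$ in all $h$ bottom columns. So for a good matrix, fewer than $2h$ rows are not wide. By Lemma 3.3, it suffices to sum (3) over patterns, where $\Omega$ consists of the points with this property whose coordinates are bounded by $R$. The factor $|\det G|\le2n$ is negligible.

*Step 2: encoding a pattern.* Fix an ownership for each pattern as in Lemma 3.3(a). Let $S$ consist of row $1$, the rows that are not wide, and the rows containing an entry owned by a column of $H$. Then $|S|\le4h$. There are $e^{o(n)}$ choices for $H$, $S$ and the marked entries that they own. We fix these data.

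Split $L=D\sqcup I\sqcup J$. The columns of $D$ own an entry in a row of $S$. Those of $I$ own a high entry outside $S$, and those of $J$ own a low entry outside $S$. We fix this partition until Step 5.

*Step 3: rows outside $S$.* Such a row contains high entries owned by a set $P_s\subseteq I$, low entries owned by a set $Q_s\subseteq J$, and its own entry. Both marks occur in the row. So its own entry can be high only if $q_s=|Q_s|>0$, and low only if $p_s=|P_s|>0$.

Insert an extra factor $\chi_{sk}$ for each $k\in P_s\cup Q_s$. These rows are wide, so the total cost is at most $(1-2\bar\Phi(\beta_0))^{-n}=e^{o(n)}$. Summing over the entry owned by row $s$ now gives at most
$$\prod_{k\in P_s}\phi(v_s-x_k)\prod_{k\in Q_s}\phi(x_k-u_s)\cdot\big(\mathbf 1_{q_s>0}\,\mu_++\mathbf 1_{p_s>0}\,\mu_-\big).$$
Sum over $(P_s)$ and $(Q_s)$ of fixed sizes using Lemma 4.3, applied to $x$ and to $-x$. Then integrate over each $u_s$ with $s\notin S$ using Lemma 4.2. For fixed $x$ and $r$, these rows contribute at most
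$$e^{o(n)}\,\Theta_I(x)\,\Theta_J(-x)\,\big((1+\varepsilon)\beta\big)^{|I|+|J|}\sum_{\substack{\sum p_s=|I|\\ \sum q_s=|J|}}\ \prod_{s\notin S}c_{p_sq_s}.\tag{4}$$
This bound depends only on the coordinates of $x$ in $I\cup J$.

*Step 4: rows in $S$.* In these rows we keep the factors in the columns of $D$ and bound the others by $1$. Let $k\in D$ be a column containing no entry owned by a row of $S$. Summing over the entry that $k$ owns and integrating over $x_k$ gives
$$\int\sum_{s\in S}\big(\phi(v_s-x_k)+\phi(x_k-u_s)\big)\prod_{t\in S\setminus\{s\}}\chi_{tk}\;dx_k\le2.$$
To see this, use $\chi_{tk}\le\Phi(v_t-x_k)$ in the first half and $\chi_{tk}\le\Phi(x_k-u_t)$ in the second. Each half becomes, up to sign, the derivative of a product of distribution functions.

Each of the at most $4h$ other columns of $D$ gives at most $2n$. Hence the rows in $S$ contribute at most $e^{o(n)}2^{|D|}$.

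*Step 5: summation.* Integrate $\Theta_I$ and $\Theta_J$ in (4) using Lemma 4.3. The remaining variables are $r$, the $x_k$ with $k\in H$, and the $u_s$ with $s\in S$. They cost at most $(2R)^{6h+1}=e^{o(n)}$. Put
$$w(z)=\sum_{p,q}c_{pq}z^{p+q}=\frac{\rho z}2+2\sum_{m\ge2}(m+1)z^m\le\frac z2(\rho+13z).$$
Given $D$, there are $2^{|L|-|D|}$ choices of $I$. For each of them the sum in (4) is at most $z^{|D|-|L|}w(z)^{K-|S|}$. Since $\sum_Dz^{|D|}\le(1+z)^n$ and $w(z)^{-|S|}=e^{o(n)}$, we obtain
$$\mathbb EV\le e^{o(n)}\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^n(1+z)^n(2/z)^nw(z)^K.$$
As $\varepsilon$ is arbitrary, the lemma follows. ∎

### 4.3. A matching lower bound

**Lemma 4.5.** *If $K=n$ and $\delta=0$, then $\mathbb EV\ge e^{-o(n)}\rho^n$.*

*Proof.* The integrand of (3) is invariant under adding a constant to both $x$ and $u$. So we may normalize by $x_1=0$ instead of $u_1=0$. Integrating over $u$ gives
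$$\mathbb EV\ge\sum_G\int_{x_1=0}\prod_s\omega_{i_sj_s}\,dx\,dr,\qquad\omega_{ij}=\int\phi(u+r-x_i)\phi(x_j-u)\prod_{l\ne i,j}\chi_l\;du,$$
where $(i_s,j_s)$ is the arc of row $s$.

Let $\gamma$ attain the maximum in (1). Split $[n]=I\sqcup J$ with $|I|=\lfloor n/2\rfloor$. Write $x_i=2\beta-t_i$ for $i\in I$ and $x_j=-2\beta+t_j$ for $j\in J$, and put $y_k=\bar\Phi(t_k)$. Let $\Omega_I$ be the region where $r\in[4\beta,4\beta+1/n]$,
$$\frac1{n\log n}\le y_k\le\frac{2\log^2n}n\quad\text{for all }k,$$
and both $\sum_Iy_i$ and $\sum_Jy_j$ are within $1/\log n$ of $\gamma$.

On $\Omega_I$ we have $t_k=\beta+o(1)$ and $\phi(t_k)=(1+o(1))\beta y_k$, uniformly in $k$. In particular, $x_1$ ranges over an interval of length less than one. So the integral over $\Omega_I$ is at most the integral over its image in $\{x_1=0\}$. These images are disjoint for different $I$, since $I$ indexes the largest coordinates of $x$.

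Put $u=-2\beta+\tau/\beta$ with $\tau$ in a bounded interval, and let $v=u+r$. For $i\in I$ and $j\in J$, uniformly on $\Omega_I$,
$$\phi(v-x_i)\sim\beta y_ie^{-\tau},\qquad\phi(x_j-u)\sim\beta y_je^{\tau},\qquad\prod_{l\ne i,j}\chi_l\sim e^{-2\gamma\cosh\tau}.$$
The last estimate uses that $v-x_j$ and $x_i-u$ equal $3\beta+o(1)$. Letting the interval grow slowly, we find
$$\omega_{ij}\ge(1-o(1))\frac{\rho\beta}{4\gamma^2}\,y_iy_j,\qquad\omega_{ji}\ge n^{-19}.$$

We keep the patterns of Example 3.4 with one fixed reversed arc. Each tree gives $n!$ patterns. By the matrix-tree theorem,
$$\sum_{\text{trees}}\ \prod_{(i,j)}y_iy_j=\prod_ky_k\cdot\Big(\sum_Iy_i\Big)^{|J|-1}\Big(\sum_Jy_j\Big)^{|I|-1}=e^{o(n)}\gamma^n\prod_ky_k.$$
Since $|dy_k|=(1+o(1))\beta y_k|dx_k|$, the region $\Omega_I$ contributes at least $e^{-o(n)}n!\,(\rho/4\gamma)^n$ times the volume of the allowed vectors $y$.

To bound this volume, let $m\in\{|I|,|J|\}$ and consider the simplex $\{y'\in\mathbb R^m_{\ge0}:\sum y'_k\le\gamma\}$. The part with $\sum y'_k\ge(1-1/n)\gamma$ has relative volume $1-e^{-1/2}+o(1)$. The part where some $y'_k>(\log^2n)/n$ has relative volume at most $m(1-\log^2n/(\gamma n))^m=o(1)$. Adding $1/(n\log n)$ to every coordinate shows that the allowed volume is at least $\gamma^n/(9\,|I|!\,|J|!)$. Summing over $I$ gives
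$$\mathbb EV\ge e^{-o(n)}\binom n{\lfloor n/2\rfloor}^2\Big(\frac\rho4\Big)^n=e^{-o(n)}\rho^n.\qquad∎$$

Together, these lemmas give the main result.

**Theorem 4.6.** *Let the sites have independent standard Gaussian coordinates, and let $\pi$ be a probability vector chosen independently of them.*

*(a) If $K=n$, the expected number of circumcenters is $(\rho+o(1))^n$. The vector $\pi$ is reachable with probability at most $(\rho+o(1))^n$, uniformly in $\pi$.*

*(b) If $K\ge0.997n$ and $n$ is large, then $\pi$ is reachable with probability at most $e^{-0.003n}$.*

*Proof.* We may condition on $\pi$ and assume that it is positive. By Lemma 3.2, it is reachable with probability at most $\mathbb EV$. For (a), let $z\to0$ in Lemma 4.4 and combine it with Lemma 4.5.

In (b), the case $K>n$ is covered by Lemma 3.2. Otherwise take $z=0.0002$ in Lemma 4.4. The bound decreases in $K$, and $\rho+13z<0.9686$. Hence
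$$\tfrac1n\log\mathbb EV\le0.0002+0.003\log10^4+0.997\log0.9686+o(1)<-0.003.\qquad∎$$

The theorem concerns the whole image of the layer. It therefore applies to every base network placed before the layer and to perturbations of every size.

## 5. Ties among linearly many classes

We now show that the linear order in Theorem 4.6(b) is correct for the uniform output. We reserve columns for each class, which turns the search for a tie into a system of difference constraints.

**Lemma 5.1.** *Let $\sigma,\tau:[K]\to[n]$ have disjoint images. Suppose that $u\in\mathbb R^K$ satisfies, for all $s$ and $t$,*
$$u_t-u_s\le a_{s\sigma(s)}-a_{t\sigma(s)},\qquad u_s-u_t\le a_{t\tau(s)}-a_{s\tau(s)}.$$
*Then $\mathrm{bis}$ contains a ray.*

*Proof.* Put $x_k=r+\min_t(u_t+a_{tk})$ for $k$ in the image of $\tau$, and $x_k=\max_t(u_t+a_{tk})$ otherwise. For all large $r$ we have $u_s\le x_k-a_{sk}\le u_s+r$. Equality holds on the left at $k=\sigma(s)$ and on the right at $k=\tau(s)$. So all distances equal $r$. ∎

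The columns are reserved by *greedy matching*. We inspect the entries of a matrix in increasing order, and select an entry whenever its row and column contain no selected entry.

**Lemma 5.2.** *Let $K\le m/2$, and let $(y_{sk})$ be a $K\times m$ matrix of independent uniform variables on $[0,m]$. Let greedy matching select the value $Y_s$ in row $s$ and column $k(s)$.*

*(a) Given all $k(s)$ and $Y_s$, the entries $y_{t,k(s)}$ with $t\ne s$ are independent and uniform on $[\min(Y_s,Y_t),m]$.*

*(b) For every set $S$ of rows, $(Y_s)_{s\in S}$ has density at most $\prod_{s\in S}e^{-Y_s/2}$.*

*Proof.* A matching is the greedy one exactly when every other entry exceeds a matched entry in its row or column. This proves (a). It also shows that the variables $Z_s=Y_s/m$ have joint density
$$\frac{m!}{(m-K)!}\prod_s(1-Z_s)^{m-K}\prod_{s\ne t}\big(1-\min(Z_s,Z_t)\big),$$
where the last product runs over ordered pairs.

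Let $|S|=\ell$, and replace by $1$ the factors of the last product that involve $S$. By the same formula for a $(K-\ell)\times(m-\ell)$ matrix, the factors not involving $S$ integrate to $(m-K)!/(m-\ell)!$. So $(Z_s)_{s\in S}$ has density at most $m^\ell\prod_{S}(1-Z_s)^{m/2}$, which gives (b). ∎

**Theorem 5.3.** *There is $c>0$ such that, for $2\le K\le cn$ Gaussian sites, the bisector contains a ray with probability tending to one as $n\to\infty$.*

*Proof.* Take four disjoint blocks of $m=\lfloor n/4\rfloor$ columns. Put $\xi_{sk}=a_{sk}$ in the first two blocks and $\xi_{sk}=-a_{sk}$ in the last two. In each block, apply greedy matching to $y_{sk}=m\bar\Phi(\xi_{sk})$. Every row receives four columns.

Form a directed multigraph on the rows. A column $k$ received by $s$ and a row $t\ne s$ produce an arc of *cost* $\xi_{sk}-\xi_{tk}$ and *label* $y_{tk}$. It runs from $s$ to $t$ in the first two blocks, and from $t$ to $s$ in the last two.

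It suffices to show that the directed cycles of negative cost are pairwise vertex-disjoint. In that case, choose an arc on each such cycle and discard the column that produced it. Each row loses at most one column, so it keeps one of each kind. No negative cycle remains, so the constraints $u_{\rm head}-u_{\rm tail}\le\text{cost}$ are solvable [3], and Lemma 5.1 applies.

By Lemma 5.2(b), all selected values are at most $4\log n$ with probability $1-O(1/n)$. All estimates below are restricted to this event.

Define $\zeta$ by $m\bar\Phi(\zeta)=1$, and let $\kappa$ be the hazard rate at $\zeta$. If $y=m\bar\Phi(\xi)$, then $\log y$ is the integral of the hazard rate from $\xi$ to $\zeta$. Monotonicity gives $e^{\kappa(\xi-\zeta)}\le1/y$. For $1\le y\le4\log n$ the hazard rate on $[\xi,\zeta]$ is at least $\kappa/2$. Hence $e^{-\kappa(\xi-\zeta)}\le\max(1,y^2)$ whenever $y\le4\log n$.

Give each arc the weight $W=\exp(-\frac54\kappa\cdot\text{cost})$. With $Y_s$ and $Y_t$ taken from the block of the arc, we get
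$$W\le\max(1,Y_s^{5/2})\;y_{tk}^{-5/4}.$$
Put $F(y)=\max(y^{-1/4},y^{5/2})\ge1$. Conditionally on the matchings and their values, Lemma 5.2(a) shows that the weights are independent and that, for $T\ge1$,
$$\mathbb E\,W\le\frac8mF(Y_s)F(Y_t),\qquad\mathbb E\big[W\mathbf 1_{y_{tk}>T}\big]\le\frac8m\,T^{-1/4}F(Y_s)F(Y_t).\tag{5}$$

Let $C=\int_0^\infty F(y)^2e^{-y/2}dy<\infty$. A cycle of length $\ell$ involves at most $2\ell$ selected values, each at most twice. It is negative only if the product of its weights exceeds $1$. By (5) and Lemma 5.2(b), this has probability at most $(8C^2/m)^\ell$. There are at most $(4K)^\ell$ cycles of length $\ell$.

Choose $c$ so that $K\le m/(64C^2)$. The expected number of negative cycles of length $\ell$ is then at most $2^{-\ell}$. For a fixed integer $T$, a negative cycle longer than $T$ exists with probability at most $2^{-T}$. By the second bound in (5), a negative cycle with a label above $T$ exists with probability at most $T^{-1/4}\sum_\ell\ell2^{-\ell}\le2T^{-1/4}$.

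It remains to consider cycles of length at most $T$ with all labels at most $T$. Two distinct such cycles sharing a vertex form a subgraph with $j\le2T$ vertices and at least $j+1$ arcs. There are $O_T(K^j)$ possible subgraphs of this kind. Conditionally, each label is at most $T$ with probability at most $2T/m$, independently of the others. So such a pair exists with probability $O_T(1/n)$.

The total failure probability is at most $2^{-T}+2T^{-1/4}+O_T(1/n)$. Let $n\to\infty$ and then $T\to\infty$. ∎

We have not optimized $c$ or $0.997$, and we do not know whether ties disappear at a single limiting ratio $K/n$. The exponential growth rate of $N_d$ also remains open.

## 6. Appendix

### 6.1. The value of $\rho$

By (1), $\rho$ is the maximum of $f(y)=2y^2\mathsf K_0(y)$, where $\mathsf K_0$ is the modified Bessel function of the second kind. Its tabulated values [1] give the following.

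| $y$ | 1.4 | 1.5 | 1.6 | 1.7 |
|---|---|---|---|---|
| $f(y)$ | 0.95513 | 0.96213 | 0.96233 | 0.95657 |

Since $g*g$ is log-concave, $\log f$ is concave in $\log y$. So the maximum is attained in $[1.5,1.7]$. Extending the three secants gives:

- $f(y)\le f(1.5)(y/1.5)^{0.107}$ on $[1.5,1.55]$;
- $f(y)\le f(1.6)(1.6/y)^{0.1}$ on $[1.55,1.6]$;
- $f(y)\le f(1.6)(y/1.6)^{0.004}$ on $[1.6,1.7]$.

All three bounds are below $0.966$, so $0.962<\rho<0.966$. Interpolating the table gives $\rho\approx0.963$, attained near $y=1.55$.
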